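# The Spline Likelihood Estimator for Panel Count Data Can Lose Half a Derivative When Visits Are Not Separated

Claude

*Autonomous unpublished manuscript*

## Summary

For panel count data, the monotone spline likelihood estimator of the mean function is generally preferred to its pseudolikelihood counterpart. We show that it can converge at a slower polynomial rate, even when the Poisson working model is true. Suppose that the number of visits is bounded, the counts satisfy a moment condition, and the mean function is positive with a positive derivative and Hölder smoothness $r\ge2$. The splines are bounded, have order at least $r$ and have quasi-uniform knots. If consecutive visits may be arbitrarily close, the worst-case rate of the likelihood estimator under the best choice of knots is exactly $n^{-(2r-1)/(4r)}$, whereas the pseudolikelihood estimator attains the usual rate $n^{-r/(2r+1)}$. An upper bound $G$ on the distribution function of the smallest gap between visits guarantees the usual rate if and only if $\int_0^1G(x)x^{-2}dx<\infty$. When the integral diverges, we find the exact worst-case rate. A lagged version of the likelihood attains the usual rate with no condition on the gaps.

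*Some key words:* Composite likelihood; Counting process; I-spline; Panel count data; Rate of convergence; Separation condition; Sieve bias.

## 1 Introduction

This article asks whether the spline likelihood estimator of a panel count mean function can converge more slowly than the spline pseudolikelihood estimator. Panel count data record the cumulative number of events at a few visits per subject. The pseudolikelihood treats these counts as independent Poisson variables, while the likelihood uses the independent increments of a Poisson process. If the process really is Poisson, one would expect the likelihood to be at least as good.

Sun & Kalbfleisch (1995) and Wellner & Zhang (2000) studied step-function estimators for such data. Lu et al. (2007) maximised the two criteria over the I-splines of Ramsay (1988). They gave the rate $n^{-r/(2r+1)}$ for both estimators when the mean function has smoothness $r$, and found in simulations that the likelihood estimator was the more accurate. Their theorem makes one extra assumption for the likelihood estimator: consecutive visits are separated by a fixed positive amount.

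Separation is also assumed in the regression theory of Wellner & Zhang (2007, Condition C11) and of Sun et al. (2026, Condition C5). Wellner & Zhang (2007, Remark 3.2) list it among conditions that are probably not necessary for their step-function estimators. In the related problem of interval censoring, close visits even improve the minimax rate by a logarithmic factor (Birgé, 1999; Groeneboom & Ketelaars, 2011). It is therefore tempting to regard separation as a technical convenience.

For the spline likelihood estimator, some condition on the gaps is needed. Under the regularity conditions of §3, with bounded splines and quasi-uniform knots, we obtain three results.

(i) Without separation, the worst-case rate is the one usually associated with smoothness $r-1/2$. The loss occurs for Poisson processes with at most two visits per subject and a visit-time density bounded above and below. It persists if the knots are chosen with knowledge of both the data and the true mean function.

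(ii) Separation can be weakened to finiteness of the mean reciprocal gap, and no weaker upper bound on the gap distribution suffices. For each weaker bound we find the exact worst-case rate.

(iii) A small change to the likelihood, which has no effect when visits are sufficiently separated, removes the loss.

The mechanism resembles the failure of finite element methods for equations with rapidly oscillating coefficients (Babuška & Osborn, 2000), which suggested our construction. The upper bound adapts a stability argument from learning theory (Bousquet & Elisseeff, 2002; Koren & Levy, 2015).

Section 2 defines the estimators and §3 states the asymptotic results. Section 4 gives examples and explains the source of the bias, and §5 discusses what remains open. Proofs are in the Appendix.

## 2 Monotone Spline Estimators of the Mean Function

Let $\mathbb N$ be a counting process with $\mathbb N(0)=0$ and mean function $\Lambda_0(t)=E\mathbb N(t)$. It is observed at $K\ge1$ random times $T_1<\dots<T_K$ in an interval $[\sigma,\tau]$, where $\sigma>0$. We put $T_0=0$. The data come from $n$ independent and identically distributed subjects, indexed by $i$.

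A knot sequence $\sigma=t_0<t_1<\dots<t_{k+1}=\tau$ has mesh $h=\max_j(t_{j+1}-t_j)$. We fix $A\ge1$ and call the sequence *admissible* if every spacing is at least $h/A$. Let $B_1,\dots,B_q$ be the B-splines of order $l$ with these simple interior knots, so that $l=4$ gives cubic splines. The functions $I_j=\sum_{p\ge j}B_p$ are the I-splines together with the constant $I_1=1$, which is needed because $\Lambda_0(\sigma)>0$. The sieve is

$$
\mathcal S=\Big\{\Lambda=\sum_{j=1}^q\alpha_jI_j:\ \alpha_j\ge0,\ \Lambda(\tau)\le R\Big\},
$$

where $R$ is a large constant. Every spline is assigned the value zero at time zero.

The likelihood and the pseudolikelihood belong to a single family. Fix a lag $\gamma\ge0$. For the $j$th visit of a subject, let $j^-$ index the latest earlier visit that precedes it by at least $\gamma$, with $j^-=0$ if there is none. Write

$$
Y_{ij}=\mathbb N_i(T_{ij})-\mathbb N_i(T_{ij^-}),\qquad x_{ij}(\Lambda)=\Lambda(T_{ij})-\Lambda(T_{ij^-}).
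$$

The *lagged likelihood* is

$$
\mathbb L_\gamma(\Lambda)=\sum_{i=1}^n\sum_{j=1}^{K_i}\{Y_{ij}\log x_{ij}(\Lambda)-x_{ij}(\Lambda)\},\tag{1}
$$

with $0\log0=0$. This criterion is concave and upper semicontinuous on the compact convex set $\mathcal S$. Let $\hat\Lambda_{n,\gamma}$ be a maximiser, selected by any fixed measurable rule.

Taking $\gamma=0$ gives the spline likelihood estimator $\hat\Lambda_n$ of Lu et al. (2007), and $\gamma=\tau$ gives their spline pseudolikelihood estimator $\hat\Lambda_n^{ps}$, both restricted to $\Lambda(\tau)\le R$. If all gaps between visits are at least $\gamma$, then $\mathbb L_\gamma=\mathbb L_0$.

## 3 Asymptotic Results

We use the metric of Wellner & Zhang (2000),

$$
d^2(\Lambda_1,\Lambda_2)=\int(\Lambda_1-\Lambda_2)^2d\mu,\qquad \mu(\cdot)=E\sum_{j=1}^K1(T_j\in\cdot).
$$

Fix constants $M\ge2$, $L\ge1$ and $r\in[2,l]$, and let $R\ge L+1$.

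*Condition 1.* The visits lie in $[\sigma,\tau]$, and $(K,T_1,\dots,T_K)$ is independent of $\mathbb N$.

*Condition 2.* The number of visits satisfies $K\le M$.

*Condition 3.* On $[\sigma,\tau]$, the function $\Lambda_0$ and its first $\lceil r\rceil-1$ derivatives are bounded by $L$. The last of these derivatives is Hölder continuous with exponent $r+1-\lceil r\rceil$ and constant $L$. Also $\Lambda_0(\sigma)\ge1/L$ and $\Lambda_0'\ge1/L$.

*Condition 4.* For $0\le t<t'\le\tau$, we have $E\{\mathbb N(\tau)^7\mid\mathbb N(t')>\mathbb N(t)\}\le L$ whenever the conditioning event has positive probability.

For integer $r$, Condition 3 gives the smoothness class used in the proofs of Lu et al. (2007). Condition 4 takes the place of their exponential moment condition. For suitable $L$ it holds for bounded processes, Poisson processes, and mixed Poisson processes whose frailty has eight finite moments.

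Let $\Gamma=\min_{2\le j\le K}(T_j-T_{j-1})$ be the smallest gap, with $\Gamma=\infty$ if $K=1$. For a nondecreasing function $G:(0,\infty)\to[0,1]$, let $\mathcal P(G)$ be the class of models that satisfy Conditions 1–4 and

$$
\mathrm{pr}(\Gamma\le x)\le G(x)\qquad(x>0).
$$

Separation corresponds to $G$ vanishing near zero, while $G\equiv1$ imposes no restriction. Put

$$
\Psi_G(h)=1+\int_h^\infty G(x)x^{-2}dx .
$$

The function $\Psi_G$ is nonincreasing, and $h\Psi_G(h)=h+\int_1^\infty G(hy)y^{-2}dy$ is increasing. We may therefore define $h_n$ and $\rho_n(G)$ by

$$
nh_n^{2r+1}\Psi_G(h_n)=1,\qquad \rho_n(G)=(nh_n)^{-1/2}.\tag{2}
$$

**Theorem 1** (*Upper bound*). *There is a constant $C$, depending only on $\sigma,\tau,M,L,r,l,A$ and $R$, such that*

$$
E\,d^2(\hat\Lambda_{n,\gamma},\Lambda_0)\le C\Big[\frac1{nh}+h^{2r}\Psi_G\{\max(h,\gamma)\}\Big]
$$

*for every $G$, every model in $\mathcal P(G)$, all $n\ge1$ and $\gamma\ge0$, and every nonrandom admissible knot sequence with mesh $h$.*

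With $h_n\le h\le2h_n$, the likelihood estimator thus has risk $O\{\rho_n^2(G)\}$. For fixed $\gamma>0$ we have $\Psi_G(\gamma)\le1+1/\gamma$. With $h\asymp n^{-1/(2r+1)}$, the pseudolikelihood estimator and every estimator with a fixed positive lag therefore attain $n^{-r/(2r+1)}$, whatever the gaps.

The bound $R$ lets Theorem 1 cover arbitrary $\mu$. If $\mu$ has a density bounded away from zero, $h\to0$ and $nh^2\to\infty$, then this bound is inactive with probability tending to one. The same rates then hold in probability for $R=\infty$.

For the lower bounds we take $[\sigma,\tau]=[1,4]$ and assume that $L$ exceeds a constant depending only on $r$. The value $R=\infty$ is allowed. Call a model *simple* if $\mathbb N$ is a Poisson process, $K\le2$, and $\mu$ has a density between $1/5$ and $4$. Define

$$
d_n^*=\inf d(\hat\Lambda_n,\Lambda_0),
$$

where the infimum is over all admissible knot sequences, of every length, and over all maximisers of the likelihood. A lower bound for $d_n^*$ applies to every data-driven choice of admissible knots.

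This covers both knot rules of Lu et al. (2007), with boundary knots at $\sigma$ and $\tau$. Equally spaced knots are always admissible. In a simple model with $A>20$, sequences of at most $n^\nu$ knots at equally spaced sample quantiles, where $\nu<1/2$, are admissible with probability tending to one.

**Theorem 2** (*Matching lower bound*). *Suppose that $\int_0^1G(x)x^{-2}dx=\infty$. There is a constant $c>0$ such that, for every sufficiently large $n$, some simple model in $\mathcal P(G)$ satisfies*

$$
\mathrm{pr}\{d_n^*\ge c\rho_n(G)\}\ge1/2 .
$$

For such $G$, the exact worst-case rate of the likelihood estimator is therefore $\rho_n(G)$. When $G\equiv1$,

$$
\rho_n(G)\asymp n^{-(2r-1)/(4r)}=n^{-r'/(2r'+1)},\qquad r'=r-\tfrac12 .
$$

The model in Theorem 2 depends on $n$. The loss also occurs in fixed models.

**Theorem 3** (*Fixed models*). *In each of the following cases there is a simple model in $\mathcal P(G)$, not depending on $n$, with the stated property.*

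(i) *If $\int_0^1G(x)x^{-2}dx=\infty$, then $n^{r/(2r+1)}d_n^*\to\infty$ in probability along a subsequence.*

(ii) *If $G(x)=\min(1,x^\alpha)$ with $0<\alpha<1$, then $\mathrm{pr}\{d_n^*\ge c\rho_n(G)\}\to1$ for some $c>0$.*

(iii) *If $G\equiv1$, then $\mathrm{pr}\{d_n^*\ge cn^{-(2r-1)/(4r)}(\log n)^{-1/(2r)}\}\to1$ for some $c>0$.*

Theorems 1 and 3(i) identify the condition that replaces separation.

**Corollary 1.** *In the setting of Theorem 3, every model in $\mathcal P(G)$ admits admissible knots for which $n^{r/(2r+1)}d(\hat\Lambda_n,\Lambda_0)=O_p(1)$ if and only if $\int_0^1G(x)x^{-2}dx<\infty$.*

When $G$ is the distribution function of $\Gamma$, the condition is $E(1/\Gamma)<\infty$. Its necessity concerns the whole class $\mathcal P(G)$. An individual model with $E(1/\Gamma)=\infty$ may still have the usual rate.

## 4 Examples

### 4.1 Rates under power bounds on the gaps

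Solving (2) for $G(x)=\min(1,x^\alpha)$ gives Table 1.

**Table 1.** The order of $\rho_n(G)$. The pseudolikelihood estimator attains the rate in the first row for every $\alpha$.

| Gap exponent | General $r$ | $r=2$ |
|---|---|---|
| $\alpha>1$ | $n^{-r/(2r+1)}$ | $n^{-2/5}$ |
| $\alpha=1$ | $n^{-r/(2r+1)}(\log n)^{1/(4r+2)}$ | $n^{-2/5}(\log n)^{1/10}$ |
| $0<\alpha<1$ | $n^{-(2r+\alpha-1)/(4r+2\alpha)}$ | $n^{-(3+\alpha)/(8+2\alpha)}$ |
| $\alpha=0$ | $n^{-(2r-1)/(4r)}$ | $n^{-3/8}$ |

If the visits are uniform order statistics on $[\sigma,\tau]$, separation fails but $\mathrm{pr}(\Gamma\le x)=O(x)$. Theorem 1 then limits any loss to the logarithmic factor in the second row. The simulations of Lu et al. (2007) use a linear mean function, which splines reproduce exactly, so they could not reveal the bias studied here.

In the models of Theorem 3(ii) and (iii), discarding data improves the rate of a correctly specified likelihood estimator. After every second visit is deleted, Theorem 1 applies with $G\equiv0$. The first-visit density is at least $1/5$, so the resulting rate $n^{-r/(2r+1)}$ also holds in the original metric.

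### 4.2 The source of the bias

The following informal calculation motivates the proof. Suppose that $\Lambda_0$ carries a ripple of period $2\delta$ and height $\delta^r$, too fine for the spline to follow. Two visits a distance $g\ge\delta$ apart then measure a slope that is perturbed by about $\pm\theta$, where $\theta=\delta^r/g$.

If such pairs favour one phase of the ripple, the perturbations do not average out. The likelihood responds by tilting the spline. Where pairs and single visits both have density of order one, the slowly varying part $v$ of the error roughly minimises

$$
\int\{v^2+g(v'-\theta)^2\}\,dt .
$$

The first visits contribute the first term, which stops the tilt only after a distance $g^{1/2}$. The resulting error is $\theta g^{1/2}=\delta^rg^{-1/2}$. Squaring and averaging over gaps explains the role of $E(1/\Gamma)$. Taking $g\asymp\delta\asymp h$ gives a bias of order $h^{r-1/2}$.

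## 5 Discussion

Close visits amplify the approximation error of the sieve, and correct specification of the Poisson model does not prevent this. The lagged likelihood (1) avoids the amplification. It has the same form as the likelihood and can be maximised by the same algorithms. We have not studied the finite-sample choice of $\gamma$.

Our unfavourable schemes have discrete gaps and a visit density that oscillates in step with the mean function. We do not claim a loss for smooth visit densities, and we have not determined whether the logarithmic factor in Table 1 can arise when the visits have a bounded joint density. The lower bounds do not cover knots with unbounded mesh ratio or the step-function likelihood estimator. It would also be useful to know whether the bias affects regression coefficients in the proportional mean model.

## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line. We write $\mathbb P_n$ and $P$ for the empirical and true distributions of a subject, and $\mathrm{TV}$ for total variation.

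We use the following standard facts for admissible knots (Schumaker, 1981, Chs 4 and 6).

* **(S1)** The dimension satisfies $q\le C/h$. The $B_j$ are nonnegative, sum to one, are supported on at most $l$ consecutive knot intervals, and satisfy $|B_j'|\le C/h$. Each $I_j$ with $j\ge2$ rises from 0 to 1 over at most $l-1$ consecutive knot intervals, and every run of $l-1$ intervals occurs in this way.
* **(S2)** We have $t=\sum_j\xi_jB_j(t)$, where $\xi_j\in\operatorname{supp}B_j$ and $\xi_{j+1}-\xi_j\ge h/(Al)$.
* **(S3)** If $v=\sum_jv_jB_j$, then $hv_j^2\le C\int_{\operatorname{supp}B_j}v^2$.
* **(S4)** Under Condition 3, some spline $\Lambda^*$ satisfies $\|\Lambda^*-\Lambda_0\|_\infty+h\|(\Lambda^*-\Lambda_0)'\|_\infty\le Ch^r$.

A spline lies in $\mathcal S$ exactly when its B-spline coefficients are nondecreasing and belong to $[0,R]$. By equivalence of norms, a polynomial $p$ of degree less than $l$ on an interval $Q$ satisfies

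$$
\mathrm{TV}_Q(p)\le C\sup_Q|p|,\qquad \sup_Qp^2\le C|Q|^{-1}\int_Qp^2.\tag{A1}
$$

### Proof of Theorem 1

Since $d^2\le MR^2$, we may assume that $h$ is below a fixed small constant.

*Step 1: approximation.* The tangent line to $\Lambda_0$ at $\xi_j$ has $j$th B-spline coefficient $\Lambda_0(\xi_j)$. It differs from $\Lambda^*$ by $O(h^2)$ on the support of $B_j$. By (S3), the coefficients of $\Lambda^*$ are therefore $\Lambda_0(\xi_j)+O(h^2)$. Condition 3 and (S2) give $\Lambda^*\in\mathcal S$. By (S4), both $\Lambda^*$ and its derivative are at least $1/(2L)$.

Index the terms of (1) by $a=(i,j)$, and put

$$
\lambda_a=x_a(\Lambda_0),\qquad x_a^*=x_a(\Lambda^*),\qquad x_a=x_a(\hat\Lambda_{n,\gamma}).
$$

If $j^-=0$, then $(x_a^*-\lambda_a)^2/x_a^*\le Ch^{2r}$. Otherwise the interval has length $g\ge\max(\Gamma_i,\gamma)$, and

$$
\frac{(x_a^*-\lambda_a)^2}{x_a^*}\le \frac{C\min(h^{2r},h^{2r-2}g^2)}{g}\le\frac{Ch^{2r}}{\max(g,h)}.
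$$

Since $E\{1/\max(\Gamma,y)\}=\int_y^\infty\mathrm{pr}(\Gamma\le x)x^{-2}dx$, the sum $D_0=\sum_a(x_a^*-\lambda_a)^2/x_a^*$ satisfies

$$
ED_0\le Cnh^{2r}\Psi_G\{\max(h,\gamma)\}.\tag{A2}
$$

In Steps 2–4 we condition on all visit times. Any ratio multiplied by a zero count is read as zero.

*Step 2: a basic inequality.* Optimality gives

$$
\sum_aY_a\{x_a(\Lambda)/x_a-1\}\le\sum_a\{x_a(\Lambda)-x_a\}\qquad(\Lambda\in\mathcal S).\tag{A3}
$$

Following a standard device for convex models (van de Geer, 1993), let

$$
\psi_a(x)=\frac{2(x_a^*-x)}{x_a^*+x},\qquad D=\sum_a\frac{(x_a-x_a^*)^2}{x_a+x_a^*}.
$$

We have $\psi_a(x)\le x_a^*/x-1$ and $D=\sum_a\{x_a^*\psi_a(x_a)+x_a-x_a^*\}$. Hence (A3) with $\Lambda=\Lambda^*$ yields

$$
D\le\sum_a(x_a^*-Y_a)\psi_a(x_a)\le \tfrac12D+2D_0+\sum_a(\lambda_a-Y_a)\psi_a(x_a).\tag{A4}
$$

We shall show that the last sum has expectation at most $Cq$.

*Step 3: replacing one subject.* Fix $i$. Replace the count vector $(Y_{ij})_j$ by an independent copy $(Y'_{ij})_j$, and denote the new fitted values by $x_a'$. Put $S=\sum_jY_{ij}$, $S'=\sum_jY'_{ij}$ and

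$$
z=\sum_jY_{ij}(1-x'_{ij}/x_{ij})_+,\qquad z'=\sum_jY'_{ij}(1-x_{ij}/x'_{ij})_+,\qquad w=z+z'.
$$

Then $w\le S+S'$ and $Ew=2Ez<\infty$. Exchangeability and the inequality $\psi_a(x')-\psi_a(x)\le4(1-x'/x)_+$ give

$$
E\sum_j(\lambda_{ij}-Y_{ij})\psi_{ij}(x_{ij})=E\sum_jY_{ij}\{\psi_{ij}(x'_{ij})-\psi_{ij}(x_{ij})\}\le4Ez.\tag{A5}
$$

Apply (A3) to each fit, with the other fit as $\Lambda$, and add the results. Writing $a\notin i$ for terms from the other subjects, we obtain

$$
\sum_{a\notin i}Y_a\Big(\frac{x_a'}{x_a}+\frac{x_a}{x_a'}-2\Big)+\sum_jY_{ij}\Big(\frac{x'_{ij}}{x_{ij}}-1\Big)_++\sum_jY'_{ij}\Big(\frac{x_{ij}}{x'_{ij}}-1\Big)_+\le w .
$$

Positive counts are at least one. It follows that

$$
(2+w)^{-1}\le x_a'/x_a\le2+w\tag{A6}
$$

whenever the $a$th count is positive in both datasets. Since $y+y^{-1}-2=(y-1)^2/y$, it also follows that

$$
\sum_{a\notin i}Y_a(x_a'/x_a-1)^2\le w(2+w).\tag{A7}
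$$

*Step 4: leverages.* As in Koren & Levy (2015), we bound the total effect of the replacements by a trace. If $Y_{ij}>0$, let $\omega_{ij}$ be the smallest constant such that

$$
x_{ij}(f)^2/x_{ij}^2\le\omega_{ij}\sum_{a\notin i}Y_ax_a(f)^2/x_a^2
$$

for all splines $f$, with $\omega_{ij}=\infty$ if there is none. Put $W_{ij}=\min(1,\omega_{ij})$ if $Y_{ij}>0$ and $W_{ij}=0$ otherwise. Let $W_i=\sum_jW_{ij}$.

The vectors $\{Y_a^{1/2}x_a(f)/x_a\}_a$ form a space of dimension at most $q$. Let $\pi_i$ be the sum, over the coordinates of subject $i$, of the diagonal entries of the orthogonal projection onto this space. These coordinates carry at most a fraction $\pi_i$ of the squared norm of any vector in the space. Thus $\omega_{ij}\le2\pi_i$ when $\pi_i<1/2$, and $W_{ij}\le2\pi_i$ in all cases. Consequently

$$
\sum_iW_i\le2Mq.\tag{A8}
$$

Suppose that $S\ge1$ and $S^2W_i\le1/64$. Taking $f$ to be the difference of the two fits and using (A7) gives

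$$
z\le S\{W_iw(2+w)\}^{1/2}\le w/4+4S^2W_i .
$$

In the remaining cases $z\le S\le64S^3W_i$. Hence $z\le w/4+64S^3W_i$ always, and

$$
Ez\le128E(S^3W_i).\tag{A9}
$$

To remove the factor $S^3$, let $W'_{ij}$ be the analogue of $W_{ij}$ for the modified data. Condition further on the other subjects and on $\{Y_{ij}>0,Y'_{ij}>0\}$, and denote this conditional expectation by $E_*$. The pairs $(S,W_{ij})$ and $(S',W'_{ij})$ are then independent and identically distributed. By (A6),

$$
W_{ij}\le(2+S+S')^4W'_{ij}.
$$

Since $S\le M\mathbb N_i(\tau)$, Condition 4 gives $E_*S^7\le C$. In particular, there is a constant $s_0$ such that $S'\le s_0$ with conditional probability at least $1/2$. Therefore

$$
\tfrac12E_*(S^3W_{ij})\le E_*\{S^3W_{ij}1(S'\le s_0)\}\le E_*\{S^3(2+S+s_0)^4\}\,E_*W'_{ij}\le CE_*W_{ij}.
$$

As $W_{ij}=0$ when $Y_{ij}=0$, we conclude that $E(S^3W_i)\le CEW_i$. By (A5), (A8) and (A9), the last sum in (A4) has expectation at most $Cq$. Removing the conditioning on the visits gives

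$$
ED\le4ED_0+Cq.\tag{A10}
$$

*Step 5: the metric $d$.* Let $\hat v=\hat\Lambda_{n,\gamma}-\Lambda^*$. Following the indices $j,j^-,\dots,0$ shows that $|\hat v(T_{ij})|\le\sum_k|x_{ik}-x^*_{ik}|$. Since $x_a+x_a^*\le2R$,

$$
\sum_{i,j}\hat v(T_{ij})^2\le2RM^2D.\tag{A11}
$$

We pass to the population norm by localisation (Bartlett et al., 2005). Fix $j\le M$, and consider the functions $f=(\Lambda-\Lambda^*)(T_j)1(j\le K)$ with $\Lambda\in\mathcal S$. They are bounded by $R$, and they form a convex set containing zero in a space of dimension at most $q$. Let

$$
Z(s)=\sup\{(P-\mathbb P_n)f^2:Pf^2\le s\}.
$$

Symmetrisation and contraction give $EZ(s)\le CR(sq/n)^{1/2}$. By the inequality of Bousquet (2002), with probability at least $1-e^{-y}$,

$$
Z(s)\le2EZ(s)+CR(sy/n)^{1/2}+CR^2y/n .
$$

The right side is at most $s/2$ when $s=C'R^2(q+y)/n$ with $C'$ large. On this event, rescaling any $f$ with $Pf^2>s$ shows that $Pf^2\le s+2\mathbb P_nf^2$ for all $f$. Integrating over $y$, summing over $j$ and using (A11) gives

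$$
Ed^2(\hat\Lambda_{n,\gamma},\Lambda^*)\le C(ED+q)/n .
$$

The theorem follows from (A2), (A10) and (S4). $\square$

To verify the remark about $R$, suppose that $\mu$ has a density bounded away from zero. By (S3), $\hat v(\tau)^2\le Ch^{-1}d^2(\hat\Lambda_{n,\gamma},\Lambda^*)$, which tends to zero in probability if $h\to0$ and $nh^2\to\infty$. Apply this to a maximiser with the largest value at $\tau$. With probability tending to one, all maximisers have $\Lambda(\tau)<R$. By concavity they are then exactly the maximisers for $R=\infty$.

### Construction of the unfavourable models

Fix a nonzero, infinitely differentiable function $\varphi$ of period 2 that vanishes on $[1,2]$ and satisfies $0\le\varphi\le1$ and $|\varphi'|\le1/2$. A *wave of scale $\delta$* equals $\delta^r\varphi\{(t-a)/\delta\}$ on a whole number of periods starting at $a$, and equals zero elsewhere.

In all our models $\mathbb N$ is a Poisson process, and $\Lambda_0(t)-t$ is a sum of waves of scale at most one on nonoverlapping subintervals of $[1,4]$. The waves have uniformly bounded Hölder norms of order $r$. A difference of derivatives at two points involves at most two waves. Thus Conditions 3 and 4 hold once $L$ exceeds a constant depending on $r$.

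The three parts of $[1,4]$ serve to defeat three ranges of the mesh.

* On $[3,4]$ we place, for each $k\ge1$, a wave of scale $3^{-k}$ with $\lfloor3^k/(4k^2)\rfloor$ periods. Their total length is less than one.
* On $[2,3]$ there are no waves.
* On $[1,2]$ we place finitely or countably many nonoverlapping *blocks*, defined next.

A block has parameters $(\delta,g,b)$. Here $\delta\le g$ are powers of $1/3$, and $b$ is an integer multiple of $g$ with $g^{0.7}\le b\le g^{1/2}$. The block has length $4b$, and in its own translated coordinate we write it as $J=[-b,3b]$. It carries a wave of scale $\delta$ on $[0,2b]$. Put

$$
s(t)=\varphi(t/\delta+1)-\varphi(t/\delta),\qquad \kappa(t)=\{\min(t/b,1-t/b)\}_+,\qquad\omega=1+\kappa s,\qquad\theta=\delta^r/g .
$$

Then $1/2\le\omega\le3/2$. The periodic function $s$ has mean zero, and its mean square $m_2>0$ depends only on $\varphi$.

A subject is seen at exactly the two times $(t,t+g)$, for $t\in[0,b]$, with subdensity $(b^2/g)\omega(t)$. Since $g/\delta$ is odd,

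$$
\Lambda_0(t+g)-\Lambda_0(t)=g\{1+\theta s(t)\}\qquad(0\le t\le b).\tag{A12}
$$

The pairs from all blocks have total probability at most $\frac32\sum b\le3/8$. With the remaining probability, a subject has a single visit, uniform on $[1,4]$. The density of these single visits lies in $[5/24,1/3]$, and the model is simple.

From now on $\hat\Lambda$ is any maximiser of $\mathbb L_0$, and $e=\hat\Lambda-\Lambda_0$. The first lemma makes the calculation of §4.2 rigorous.

**Lemma A1.** *There are constants $\epsilon\in(0,1)$ and $C_1$ with the following property. For each block with $g^{0.3}\le\epsilon$, there is a random variable $\Xi_J\ge0$, not depending on the knots, such that $E\Xi_J\le C_1b/(n\delta)$ and*

$$
\int_Je^2+\Xi_J>\epsilon^2\theta^2b^3
$$

*for all admissible knots with $\delta/\epsilon\le h\le\epsilon b$.*

*Proof.* The constants $C$ in this proof do not depend on $\epsilon$, which is taken sufficiently small.

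*Step 1: definition of $\Xi_J$.* Divide $J$ into cells of length $\delta$. Bisect $[0,\delta]$ repeatedly towards $0$, and $[b-\delta,b]$ repeatedly towards $b$, until the two end cells have length at most $\theta^2b$. Every other cell $Q\subset[0,b]$ has its concentric triple $3Q$ inside $[0,b]$. Since $\theta^2b\ge\delta^{2r+1}$ and $b\ge\delta^{0.7}$, there are at most $Cb/\delta$ cells.

Let $\chi$ indicate that a subject has a pair of visits in this block, and let $Y$ be the count between them. Consider the four variables

$$
Z\in\{1,\ \mathbb N(T_1),\ \chi Y/b,\ \chi g/b\}.
$$

Each satisfies $E\{Z^21(T_1\in Q)\}\le C|Q|$. For the third, this holds because the conditional second moment of $Y$ is at most $Cg$. Define

$$
\Xi_J=\sum_Z\sum_Q|Q|^{-1}\sup_t\big|(\mathbb P_n-P)Z1(T_1\in Q,\,T_1\le t)\big|^2 .
$$

By symmetrisation and Doob's inequality, each summand has expectation at most $C/n$. This proves the bound on $E\Xi_J$.

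For a continuous function $f$ of bounded variation, integration by parts and the Cauchy–Schwarz inequality give

$$
|(\mathbb P_n-P)Zf(T_1)1(T_1\in J)|\le\Xi_J^{1/2}[f],\qquad [f]^2=\sum_Q|Q|\Big\{\sup_Q|f|+\mathrm{TV}_Q(f)\Big\}^2.\tag{A13}
$$

For the last two choices of $Z$, only cells in $[0,b]$ are needed. We write $[f]_0$ for the corresponding restricted quantity.

*Step 2: a score equation.* Suppose, for a contradiction, that $\int_Je^2+\Xi_J\le\epsilon^2\theta^2b^3$. Let $v=\sum_jv_jB_j$ be $\hat\Lambda$ minus the identity function of the original time axis. On $J$, the spline $v$ is $e$ plus the wave. Since $g/b\le\epsilon$,

$$
\|v\|_{L_2(J)}\le\epsilon\theta b^{3/2}+\theta g(2b)^{1/2}\le3\epsilon\theta b^{3/2}.\tag{A14}
$$

As $r\ge2$, we have $\theta^2b^3\le\delta^{2r}g^{-1/2}\le h^3$. By (S3), $|v_j|\le C\epsilon h$ for all $B_j$ supported in $J$. By (S2), the corresponding coefficients of $\hat\Lambda$ are strictly increasing. Moreover, $|v'|\le C\epsilon$ and $\hat\Lambda\ge1/2$ on $[-b/2,5b/2]$.

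Put $\beta=m_2/6$. Expand the spline $\beta\theta t-v(t)$, with $t$ the block coordinate, in B-splines. Let $w=\sum_jw_jB_j$ retain only the terms whose supports meet $[0,2b]$. Then $w(t)=\beta\theta t-v(t)$ on $[0,2b]$, and $w$ is supported in $[-b/4,9b/4]$. By (S3) and (A14),

$$
h\sum_jw_j^2\le C\theta^2b^3.\tag{A15}
$$

The retained B-splines and their immediate neighbours are supported in $J$. Adding a sufficiently small multiple of $w$, of either sign, therefore keeps $\hat\Lambda$ in $\mathcal S$, and the score in direction $w$ vanishes.

For $0\le t\le b$, put $u(t)=\{v(t+g)-v(t)\}/g$, so that $|u|\le C\epsilon$. The score equation is $\mathbb P_n(U_1+U_2)=0$, where

$$
U_1=\mathbb N(T_1)\frac{w}{\hat\Lambda}(T_1)-w(T_1),\qquad
U_2=\chi\Big\{Y\,\frac{\beta\theta-u}{1+u}(T_1)-g\,(\beta\theta-u)(T_1)\Big\}.
$$

*Step 3: the population score.* We hold $\hat\Lambda$ fixed when applying $P$. By the Cauchy–Schwarz inequality and (A15),

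$$
|PU_1|\le C\int_J|ew|\le C\epsilon\theta^2b^3 .
$$

Define $y\ge0$ by $\int_0^bu^2=\theta^2by^2$. By (A12),

$$
PU_2=b^2\int_0^b\omega\,\frac{(\theta s-u)(\beta\theta-u)}{1+u}\,dt .
$$

Replacing $1+u$ by one changes this by at most $C\epsilon\theta^2b^3(1+y^2)$. The remaining integral equals

$$
\int_0^b\omega(u^2-\beta\theta u)+\beta\theta^2\int_0^b\omega s-\theta\int_0^b\omega su.\tag{A16}
$$

Since $u^2-\beta\theta u\ge(u^2-\beta^2\theta^2)/2$, the first term is at least $\theta^2b(y^2-3\beta^2)/4$.

Write $\omega s=m_2\kappa+\zeta$, where $\zeta=s+\kappa(s^2-m_2)$. The functions $s$ and $s^2-m_2$ are bounded and periodic with mean zero, and $\mathrm{TV}(\kappa)=1$. The integral of $\zeta$ over any subinterval of $[0,b]$ is thus $O(\delta)$. Hence the second term of (A16) is $\beta\theta^2\{m_2b/4+O(\delta)\}$, where $\delta\le\epsilon^2b$.

For the third term, a change of variable and (A14) give

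$$
\Big|\int_0^b\kappa u\Big|=\Big|\int v(t)\,\frac{\kappa(t-g)-\kappa(t)}g\,dt\Big|\le\frac1b\int_0^{2b}|v|\le C\epsilon\theta b .
$$

The function $u$ is a polynomial of degree less than $l$ on each of at most $Cb/h\le C\epsilon b/\delta$ pieces. On such a piece $Q'$, integration by parts and (A1) give

$$
\Big|\int_{Q'}\zeta u\Big|\le C\min(|Q'|,\delta)\sup_{Q'}|u|\le C\delta^{1/2}\|u\|_{L_2(Q')}.
$$

Summing over the pieces yields $|\int_0^b\zeta u|\le C\epsilon^{1/2}\theta by$. As $\beta m_2/4-3\beta^2/4=m_2^2/48$, we have proved

$$
P(U_1+U_2)\ge\theta^2b^3\{m_2^2/48+y^2/4-C\epsilon^{1/2}(1+y^2)\}.\tag{A17}
$$

*Step 4: the empirical score.* By (S1) and (A15), $[w]^2\le C\theta^2b^3$. The same bound holds for $[w/\hat\Lambda]^2$, because $1/\hat\Lambda$ is monotone and at most 2 on the cells that meet the support of $w$.

We claim that every cell $Q\subset[0,b]$ other than the two end cells satisfies

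$$
\sup_Qu^2\le C|Q|^{-1}\int_{3Q}u^2.\tag{A18}
$$

The breakpoints of $u$ are the knots and the knots shifted by $-g$. Since $3\delta<h/A$, at most two of them lie in $3Q$. If $t\in Q$ belongs to a polynomial piece of $3Q$ of length at least $|Q|/2$, then (A1) gives the required bound for $u(t)^2$.

Otherwise $t$ lies in a short middle piece $[z_1,z_2]$, and both outer pieces have length at least $|Q|/2$. By equivalence of norms, the outer polynomials $p_-$ and $p_+$ satisfy the required bound throughout $3Q$. The breakpoint $z_1$ is a simple knot, so on the middle piece $u-p_-$ is a multiple of $(t-z_1)^{l-1}$. Hence $|u(t)-p_-(t)|\le|p_+(z_2)-p_-(z_2)|$, which proves (A18).

On every cell in $[0,b]$ we also have $\mathrm{TV}_Q(u)\le C\sup_Q|u|$. The triples $3Q$ have bounded overlap. The end cells contribute at most $C\theta^2b$ to $[u]_0^2$, since $|u|\le1/2$. Thus

$$
[\beta\theta-u]_0^2+[(\beta\theta-u)/(1+u)]_0^2\le C\theta^2b(1+y^2).
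$$

Now apply (A13) to the four terms of $U_1+U_2$, using $\Xi_J^{1/2}\le\epsilon\theta b^{3/2}$. This gives

$$
|(\mathbb P_n-P)(U_1+U_2)|\le C\epsilon\theta^2b^3(1+y).
$$

Together with (A17), it follows that $\mathbb P_n(U_1+U_2)>0$ when $\epsilon$ is small. This contradicts the score equation. $\square$

The next lemma shows that a finer mesh incurs a variance that no placement of the knots can avoid.

**Lemma A2.** *Consider any sequence of the models constructed above, and let $H=H_n\to0$ with $nH^3\ge1$. With probability tending to one, $\int_2^3e^2\ge c/(nH)$ for all admissible knots with $lh\le H$.*

*Proof.* Place $\lfloor1/(7H)\rfloor$ nonoverlapping windows of length $7H$ in $[2,3]$. Only single visits fall there. Give a window the coordinate $t\in[0,7H]$, and put $\eta=(H/n)^{1/2}$ and

$$
F(t)=\mathbb P_n\{\mathbb N(T_1)-\Lambda_0(T_1)\}1(0\le T_1\le t),\qquad F_0(t)=(\mathbb P_n-P)1(0\le T_1\le t).
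$$

Call the window *high* if

$$
\sup_t|F(t)-\eta t/H|<\eta/24,\qquad\sup_t|F_0(t)|<\eta .
$$

This event does not involve the knots.

Since $nH\to\infty$ and $H\to0$, the functional central limit theorem for triangular arrays applies (van der Vaart & Wellner, 1996, §2.11). Take any subsequence along which the position of the window and the single-visit density converge. Along it, $\eta^{-1}\{F(H\cdot),F_0(H\cdot)\}$ converges to two independent Brownian motions on $[0,7]$, with variance parameters in a fixed compact subset of $(0,\infty)$. For two distinct windows the convergence is joint and the limits are independent.

Wiener measure gives positive probability to each of the tubes above and zero probability to its boundary. The probability that a window is high is therefore eventually at least some $p_0>0$, uniformly over windows. The covariances of these events for distinct windows tend to zero uniformly. By Chebyshev's inequality, at least a fraction $p_0/2$ of the windows are high, with probability tending to one.

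It remains to show that $\int e^2\ge c/n$ on a high window. Suppose first that $|e(t)|\ge H/2$ for some $t\in[H,6H]$. Since $\hat\Lambda$ is monotone and $\Lambda_0'=1$, we get $\int e^2\ge H^3/24\ge1/(24n)$.

Otherwise $|e|<H/2$ on $[H,6H]$, so that $\hat\Lambda(5H)>\hat\Lambda(4H)$. By (S1), some $I_k$ with a positive coefficient rises entirely within $[3H,6H]$. Choose an $I_j$ that rises within $[H,2H]$. Adding a small positive multiple of $I_j-I_k$ keeps $\hat\Lambda$ in $\mathcal S$. With $f=(I_j-I_k)/\hat\Lambda$, optimality gives

$$
\int f\,dF\le\mathbb P_n(ef)(T_1).
$$

The function $f$ is supported in $[H,6H]$, where $1\le\hat\Lambda\le4$. Thus

$$
0\le f\le1,\qquad \int f\ge H/4,\qquad\mathrm{TV}(f)\le3,\qquad\mathrm{TV}(ef)\le13H .
$$

Integrating by parts on both sides of the optimality inequality, we obtain

$$
\frac\eta4-\frac{3\eta}{24}\le\frac13\int|e|+13H\eta .
$$

For small $H$ this gives $\int|e|\ge\eta/4$, and hence $\int e^2\ge1/(112n)$. $\square$

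From now on, all blocks satisfy $g^{0.3}\le\epsilon$. For a scale $\delta$, let

$$
V(\delta)=\sum b^3/g^2,\qquad \bar b(\delta)=\sum b,
$$

where both sums run over the blocks of that scale. Then $\bar b(\delta)\le1/4$ and $V(\delta)\le\sum b/g\le1/\delta$.

**Lemma A3.** *Put $C_0=(C_1+1)/\epsilon^2$. Suppose that, along a sequence of models and sample sizes, $\delta=\delta_n\to0$ and $n\delta^{2r+1}V(\delta)\ge C_0$. Then*

$$
\mathrm{pr}\{d_n^{*2}\ge c/(n\delta)\}\ge1-\bar b(\delta)-o(1).
$$

*Proof.* The hypothesis implies $n\delta^{2r}\ge1$. Since $d^2\ge\frac15\int e^2$, it suffices to bound $\int e^2$ in three ranges of the mesh.

If $h\le\delta/\epsilon$, apply Lemma A2 with $H=l\delta/\epsilon$.

If $\delta/\epsilon<h\le\delta^{0.72}$, then for large $n$ Lemma A1 applies to every block of scale $\delta$, because $b\ge\delta^{0.7}$. By Markov's inequality, $\sum_J\Xi_J\le C_1/(n\delta)$ with probability at least $1-\bar b(\delta)$. On this event

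$$
\int_1^2e^2\ge\epsilon^2\delta^{2r}V(\delta)-\frac{C_1}{n\delta}\ge\frac1{n\delta}.
$$

If $h>\delta^{0.72}$, choose the least $k$ with $3^{-k}\le\delta^{0.72}/(10A)$. For large $n$, at least half of the periods of the $k$th wave in $[3,4]$ have no knot in their interior. Since $\varphi$ is not a polynomial on $[0,2]$, each of them contributes at least $c3^{-k(2r+1)}$ to $\int e^2$. As $1.44r<2r-1$ for $r\ge2$, we obtain, for large $n$,

$$
\int_3^4e^2\ge\frac{c\,\delta^{1.44r}}{\log^2(1/\delta)}\ge\delta^{2r-1}\ge\frac1{n\delta}.\qquad\square
$$

The last lemma fits the blocks to a prescribed distribution of gaps. Write $g_k=3^{-k}$.

**Lemma A4.** *There is a constant $k_0\ge2$ with the following property. Given $p_k\ge0$ for $k\ge k_0$, with $\sum_kp_k\le1$, blocks can be placed in $[1,2]$ so that the gap $g_k$ has probability at most $p_k$, no other gaps occur, and*

$$
\sum_{\text{blocks with gap }g_k}\frac{b^3}{g_k^2}\ge\frac{p_k}{16g_k}-4g_k^{0.1}.\tag{A19}
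$$

*The blocks with gap $g_k$ may be given any scale $g_m$ with $m\ge k$.*

*Proof.* Write $g=g_k$ and $p=p_k$. If $p<64g^{1.1}$, use no block. Otherwise let

$$
b_0=\min\{g^{1/2},(pg/8)^{1/3}\},
$$

and let $b$ be the largest multiple of $g$ not exceeding $b_0$. For $k_0$ large, we have $g^{0.3}\le\epsilon$, $b_0\ge2g^{0.7}$ and $b\ge0.9b_0$.

Take $\nu=\lfloor pg/(8b^3)\rfloor\ge1$ blocks with these values of $g$ and $b$. Then $p/16\le\nu b^3/g\le p/8$. This gives (A19) and bounds the probability of the gap by $3p/16$. The blocks have total length

$$
4\nu b\le\frac{5pg}{8b_0^2}\le\frac58p+\frac52g^{1/3}.
$$

For $k_0$ large, these lengths sum over $k$ to at most one. $\square$

### Proof of Theorem 2

Let $C_2=(50C_0)^{1/(2r)}$, and choose $\delta=g_m\in[C_2h_n,3C_2h_n)$. For large $n$ we have $m>k_0$. Put

$$
p_k=G(g_k)-G(g_{k+1})\quad(k_0\le k<m),\qquad p_m=G(g_m),\qquad p_k=0\quad(k>m).
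$$

Apply Lemma A4, giving every block the scale $\delta$. Since $\sum_{j\ge k}p_j=G(g_k)$ for $k_0\le k\le m$, the model belongs to $\mathcal P(G)$. Moreover,

$$
\int_{g_m}^{g_{k_0}}\frac{G(x)}{x^2}\,dx\le2\sum_{k=k_0}^{m-1}\frac{G(g_k)}{g_k}\le3\sum_{j\ge k_0}\frac{p_j}{g_j}.\tag{A20}
$$

By (A19), $V(\delta)\ge\Psi_G(\delta)/48-C$. Since $\Psi_G(\delta)\to\infty$, this is at least $\Psi_G(\delta)/50$ for large $n$. The monotonicity of $h\Psi_G(h)$ and (2) now give

$$
n\delta^{2r+1}V(\delta)\ge C_2^{2r}/50=C_0 .
$$

Lemma A3 completes the proof, because $\bar b(\delta)\le1/4$ and $1/(n\delta)\ge\rho_n^2(G)/(3C_2)$. $\square$

### Proof of Theorem 3

In a fixed model the blocks have finite total length, so $\bar b(\delta)\to0$ as $\delta\to0$. The probability in Lemma A3 therefore tends to one.

(i) If $G(0+)>0$, replace $G$ by $\min\{G(x),x^{1/2}\}$, for which the integral still diverges. We may thus assume that $G(0+)=0$. Put $p_k=G(g_k)-G(g_{k+1})$ for all $k\ge k_0$. The model of Lemma A4 then belongs to $\mathcal P(G)$.

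Inequality (A20) holds for every $m$, so $\sum_kp_k/g_k=\infty$. Choose $k_0-1=m_0<m_1<\cdots$ such that

$$
\sum_{m_{i-1}<k\le m_i}p_k/g_k\to\infty .
$$

Give the blocks in the $i$th range of gaps the scale $\delta_i=g_{m_i}$. By (A19), $V(\delta_i)\to\infty$. Apply Lemma A3 at the sample sizes

$$
n_i=\lceil C_0\delta_i^{-(2r+1)}/V(\delta_i)\rceil\ge\delta_i^{-2r}.
$$

With probability tending to one,

$$
n_i^{2r/(2r+1)}d_{n_i}^{*2}\ge c\,(n_i\delta_i^{2r+1})^{-1/(2r+1)}\ge c\,V(\delta_i)^{1/(2r+1)}\to\infty .
$$

(ii) Use the same $p_k$, and give each block a scale equal to its gap. Then $V(g_k)\ge cg_k^{\alpha-1}$ for large $k$. Let $\delta$ be the smallest power of $1/3$ exceeding $Cn^{-1/(2r+\alpha)}$. For $C$ large, Lemma A3 applies, and $1/(n\delta)\asymp\rho_n^2(G)$.

(iii) Take $p_k=k^{-2}$, again with scales equal to gaps. Then $V(g_k)\ge c/(k^2g_k)$ for large $k$. Let $\delta$ be the smallest power of $1/3$ exceeding $C\{(\log n)^2/n\}^{1/(2r)}$. For $C$ large, Lemma A3 applies, and

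$$
1/(n\delta)\asymp n^{-(2r-1)/(2r)}(\log n)^{-1/r}.\qquad\square
$$
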